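# Exchanging Rank-Drop Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-drop steps let the Frank-Wolfe (FW) algorithm discard a rank-one matrix after adding one. We ask whether trading a rank-drop step for a new atom is as powerful as changing one coordinate of a sparse vector. We prove an exchange theorem: any two matrices split into rank-drop steps whose termwise differences have nonnegative inner products. For positive semidefinite matrices, the nuclear norms of these differences add up exactly to the nuclear distance. Hence a single exchange attains a $1/r$ fraction of the model decrease of any step between matrices of rank at most $r$. We then determine the rank that exchanges need. Suppose the solution lies on the boundary of the nuclear norm ball and has rank $s$, and the objective has condition number $\kappa$. Under any rank cap $r\ge s$ with $r>(\kappa-1)s$, there are no spurious local minima and an exchange method converges linearly. The threshold is sharp, whereas a nuclear norm penalty requires rank $(\kappa-1)^2s/4$. If the incoming atom is always the FW atom, progress can stop at every rank.

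## 1 Introduction

Many learning problems with low-rank structure are posed as

$$\min_{X\in\mathbb R^{m\times n}} f(X)\quad s.t.\quad \|X\|_{NN}\le\delta, \tag{1}$$

where $f$ is convex and differentiable. FW is attractive for (1) because it adds one rank-one matrix per iteration, but its cost grows with the rank of the iterate. Cheung and Li [2017] therefore follow each FW step with an attempt to subtract a rank-one matrix that lowers the rank. In their experiments the rank stays close to its final value.

When the rank is steady, their method moves by *exchanges*: one rank-one matrix leaves and another enters. On the $\ell_1$ ball such moves are easy to analyze, because all vectors share the same coordinates. We can turn $x$ into $y$ one entry at a time, and no change undoes another. Matrices have no common coordinates, and singular vectors are a poor substitute. The matrix $\mathrm{diag}(1+\epsilon,1-\epsilon)$ and its rotation by $45^\circ$ are $O(\epsilon)$ apart, yet their SVD terms are at distance about one.

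A matrix has many more rank-drop steps than SVD terms. Our goal is to decide whether these steps can serve as coordinates. We show that they can, with constant one and with no assumption on singular values or gaps (Theorems 3.1 and 3.2). We then use this to solve (1) under a fixed rank cap (Theorem 4.2). We also show that the cap cannot be lowered, and that the incoming atom cannot simply be the FW atom (Theorems 4.3 and 4.4).

### 1.1 Notation

The nuclear, spectral and Frobenius norms are $\|\cdot\|_{NN}$, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Singular values $\sigma_i(\cdot)$ are listed in decreasing order, and a thin SVD keeps only the positive ones. For symmetric $A$, let $|A|=(A^2)^{1/2}$. For real $t$, let $t_+=\max\{t,0\}$. For $1\le r\le\min\{m,n\}$, let

$$\mathcal B_r:=\{X:\|X\|_{NN}\le\delta,\ \mathrm{rank}(X)\le r\}.$$

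## 2 Frank-Wolfe and Rank-Drop Steps

An *atom* is a matrix $\delta ab^\top$ with unit vectors $a,b$. The *FW atom* at $X$ minimizes the inner product with $\nabla f(X)$, and an FW step moves toward it.

The set $\mathcal R(X)$ of *rank-drop steps* consists of the rank-one matrices $Z$ with $\mathrm{rank}(X-Z)=\mathrm{rank}(X)-1$. The update of Cheung and Li is $X\mapsto\delta(X-Z)/(\delta-\|Z\|_{NN})$. Near the boundary of the ball they use the subset

$$\mathcal R_+(X):=\{Uzz^\top V^\top: z^\top\Sigma^{-1}z=1\},$$

where $X=U\Sigma V^\top$ is a thin SVD. These steps satisfy $\|X-Z\|_{NN}+\|Z\|_{NN}=\|X\|_{NN}$.

### 2.1 Known Guarantees

Let $s$ be the rank of the solution and $\kappa$ the condition number of $f$. For (1), Allen-Zhu et al. [2017] obtain linear convergence with iterates of rank $O(s\kappa\log\kappa)$, using a rank-$s$ SVD per iteration.

On the spectrahedron, Garber [2025; 2026] obtains linear convergence from FW, drop and pairwise steps. His pairwise steps are exchanges that preserve the trace. The first result assumes strict complementarity. The rate in the second depends on the smallest positive eigenvalue of the solution and on the size of the gradient. Neither method works under a rank cap.

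Without the norm constraint, local search by rank-one swaps succeeds at rank $O(\kappa^2s)$ [Axiotis and Sviridenko, 2021]. Modified thresholding [Liu and Barber, 2020] and adaptive regularization [Axiotis and Sviridenko, 2022] make the dependence on $\kappa$ linear. For the rank-restricted objective itself, the sharp threshold for excluding spurious local minima is $r>(\kappa-1)^2s/4$ [Zhang, 2022]. A nuclear norm penalty of any weight leaves this threshold unchanged [McRae and Zhang, 2026]; see also [Ouyang et al., 2025].

## 3 Rank-Drop Exchanges

An *exchange* replaces $X$ by

$$c(X-Z)+Z',\qquad Z\in\mathcal R_+(X)\cup\{0\},\quad \mathrm{rank}(Z')\le1,\quad c\ge0. \tag{2}$$

We call $X=Z_1+\dots+Z_r$ a *rank-drop decomposition* if exactly $\mathrm{rank}(X)$ terms are nonzero, each of these has rank one, and $\sum_i\|Z_i\|_{NN}=\|X\|_{NN}$. The nonzero terms then belong to $\mathcal R_+(X)$ and can be dropped in any order. The SVD is one example. All proofs are in Appendix A.

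### 3.1 The Exchange Theorem

We begin with positive semidefinite matrices, where the analogy with coordinates is exact.

**Theorem 3.1.** *Let $X,Y\succeq0$ have rank at most $r$. There are rank-drop decompositions $X=\sum_{i=1}^rZ_i$ and $Y=\sum_{i=1}^rZ_i'$, with positive semidefinite terms, such that*

$$\sum_{i=1}^r|Z_i-Z_i'|=|X-Y|.$$

*In particular, $\sum_i\|Z_i-Z_i'\|_{NN}=\|X-Y\|_{NN}$.*

For general matrices we retain the property that descent methods need: the individual changes do not oppose each other.

**Theorem 3.2.** *Let $X,Y\in\mathbb R^{m\times n}$ have rank at most $r$. There are rank-drop decompositions $X=\sum_{i=1}^rZ_i$ and $Y=\sum_{i=1}^rZ_i'$ such that*

$$\langle Z_i-Z_i',\,Z_j-Z_j'\rangle\ge0\quad\text{for all } i,j.$$

*In particular, $\sum_i\|Z_i-Z_i'\|_F^2\le\|X-Y\|_F^2$.*

The nuclear norm identity does not extend to general matrices. The next theorem measures the loss.

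**Theorem 3.3.** *Let $C_r$ be the least constant such that any two matrices of the same size and of rank at most $r$ have rank-drop decompositions with $\sum_i\|Z_i-Z_i'\|_{NN}\le C_r\|X-Y\|_{NN}$. Then $C_r=\Theta(\log r)$ as $r\to\infty$.*

#### Comparison with Perturbation Bounds

Bounds for singular vectors divide by a gap [Stewart and Sun, 1990]. Bounds for aligned factors divide by the smallest positive singular value [Tu et al., 2016]. For positive semidefinite matrices of trace one, the inequality of Powers and Størmer [1970] avoids both, but it bounds the sum in Theorem 3.1 only by $2\|X-Y\|_{NN}^{1/2}$. Garber [2016] analyzes FW by matching rank-one decompositions of the iterate and the solution, with losses that depend on the rank or the smallest eigenvalue. Theorems 3.1 and 3.2 have no such losses.

The closest exact result we know is that of Uhlmann [2000], whose simultaneous decompositions preserve fidelity. Our proof relates two factorizations by an orthogonal matrix and puts that matrix in canonical form. This device also appears in the proof of the Kalman-Yakubovich-Popov lemma by Rantzer [1996].

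### 3.2 The Value of One Exchange

Fix $X$, a matrix $G$, and constants $L>0$, $\lambda\ge0$. Define the model decrease

$$\Gamma_\lambda(Y):=\langle G,X-Y\rangle+\lambda(\|X\|_{NN}-\|Y\|_{NN})-\tfrac L2\|X-Y\|_F^2 .$$

When $G=\nabla f(X)$, its maximizer is the proximal gradient step.

**Corollary 3.4.** *If $X$ and $Y$ have rank at most $r$, some exchange $X^+=X-Z+Z'$ of rank at most $r$ satisfies $\Gamma_\lambda(X^+)\ge\Gamma_\lambda(Y)/r$. The factor $1/r$ is best possible for exchanges of this form.*

In the positive semidefinite case, the outgoing and incoming matrices can also be chosen together by a convex program.

**Corollary 3.5.** *Let $X=U\Sigma U^\top\succeq0$ be a thin SVD, let $G$ be symmetric, and let $\beta\ge0$ satisfy $G+\beta I\succeq0$. The value of the convex program*

$$\sup\big\{\langle G,Z-Z'\rangle-\beta\|Z-Z'\|_{NN}:\ Z=UMU^\top,\ M\succeq0,\ \langle\Sigma^{-1},M\rangle\le1,\ Z'\succeq0\big\}$$

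*is unchanged if we require $Z\in\mathcal R_+(X)\cup\{0\}$ and $\mathrm{rank}(Z')\le1$.*

An algorithm can avoid searching over $\mathcal R_+(X)$. At the price of an absolute constant, we may keep the SVD of $X$ and let only the decomposition of $Y$ adapt. Related estimates for aligned factors appear in [Ge et al., 2017].

**Lemma 3.6.** *Let $X,Y$ have rank at most $r$, and let $Z_1,\dots,Z_r$ be the terms of any SVD of $X$, padded with zeros. There are matrices $Z_i'$ of rank at most one with*

$$\sum_iZ_i'=Y,\qquad\sum_i\|Z_i'\|_{NN}=\|Y\|_{NN},\qquad\sum_i\|Z_i-Z_i'\|_F^2\le36\|X-Y\|_F^2 .$$

### 3.3 Step Selection

Algorithm 1 compares two exchanges. The first drops a random SVD term and moves toward an atom adapted to that term. The second replaces the smallest SVD term by a matrix of equal norm, using the pairwise rule of [Garber, 2025].

**Algorithm 1 (Rank-Drop Exchange).** Given a cap $r$, a smoothness constant $L$ and $X_0\in\mathcal B_r$, repeat for $k=0,1,\dots$

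1. Let $X$ minimize $f$ over the feasible nonnegative multiples of $X_k$. Set $G=\nabla f(X)$ and $\lambda=-\langle G,X\rangle/\delta$.
2. Let $Z_i=\sigma_iu_iv_i^\top$, $i\le r$, be the SVD terms of $X$, padded with zeros. Draw $i$ uniformly from $\{1,\dots,r\}$.
3. Compute the leading singular value $\omega$ and singular pair $(a,b)$ of $Z_i-G/(8L)$. Set
$$t=\min\Big\{\delta,\Big(\omega-\frac{\lambda}{8L}\Big)_+\Big\},\qquad X^{(1)}=\frac{\delta}{\delta-\sigma_i+t}\,(X-Z_i+t\,ab^\top).$$
4. Compute a leading singular pair $(a,b)$ of $Z_r-G/L$. Set $X^{(2)}=X-Z_r+\sigma_rab^\top$.
5. Let $X_{k+1}$ be the candidate with the larger value of $\Gamma_0$.

The progress of the first candidate is measured by

$$\Phi_i:=\max_{\mathrm{rank}(Z')\le1,\ \|Z'\|_{NN}\le\delta}\ \langle G,Z_i-Z'\rangle+\lambda(\sigma_i-\|Z'\|_{NN})-4L\|Z_i-Z'\|_F^2 . \tag{3}$$

**Lemma 3.7.** *Both candidates are well defined and lie in $\mathcal B_r$. Moreover, $\Gamma_0(X^{(1)})\ge\Phi_i/2\ge0$, and $X^{(2)}$ maximizes $\Gamma_0(X-Z_r+\sigma_rab^\top)$ over unit vectors $a,b$.*

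## 4 Convergence Analysis

Let $X^*$ solve (1), with $\|X^*\|_{NN}=\delta$, rank $s\le r$ and value $f^*$. We assume that for some $0<\mu\le L$ and all $X,Y\in\mathcal B_r$,

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2, \tag{4}$$

$$\langle\nabla f(X),X-X^*\rangle\ge\mu\|X-X^*\|_F^2 . \tag{5}$$

Set $\kappa=L/\mu$. By optimality of $X^*$, condition (5) holds whenever the $\mu$-strong convexity inequality holds between points of $\mathcal B_r$. Strict complementarity is not assumed.

For $Y$ with thin SVD $U\Sigma V^\top$, the part of the solution that $Y$ misses has size

$$\nu(Y):=\|(I-UU^\top)X^*(I-VV^\top)\|_{NN}.$$

The next lemma is the source of the threshold. Its constant equals the best relative concavity of a thresholding operator in [Liu and Barber, 2020]. Here it is supplied by the constraint.

**Lemma 4.1.** *For every $Y\in\mathcal B_r$,*

$$\sigma_r(Y)\,\nu(Y)\le\frac{s}{r+s}\|Y-X^*\|_F^2 .$$

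**Theorem 4.2.** *Suppose $r>(\kappa-1)s$, and set $\epsilon=1-\kappa s/(r+s)>0$.*

*(a) The only local minimizer of $f$ on $\mathcal B_r$ is $X^*$.*

*(b) From any $X_0\in\mathcal B_r$, the iterates of Algorithm 1 stay in $\mathcal B_r$, have nonincreasing objective values, and satisfy*

$$\mathbb E f(X_k)-f^*\le\Big(1-\frac{c_0\,\epsilon^2}{\kappa rs}\Big)^k\big(f(X_0)-f^*\big),$$

*where $c_0>0$ is an absolute constant.*

The contraction factor does not involve $m$, $n$, $\delta$, the size of the gradient, or the singular values of $X^*$.

### 4.1 Lower Bounds

Both parts of Theorem 4.2 fail below the threshold. The example uses a Hessian that is a rank-one perturbation of a multiple of the identity, as in [McRae and Zhang, 2026].

**Theorem 4.3.** *Let $1\le s\le r<(\kappa-1)s$. There are a strongly convex quadratic $f$ with condition number $\kappa$, whose solution $X^*$ has rank $s$ and lies on the boundary, and a point $X\ne X^*$ in $\mathcal B_r$ with the following properties.*

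*(a) $X$ is a strict local minimizer of $f$ on $\mathcal B_r$. It is also the unique maximizer on $\mathcal B_r$ of the model $\Gamma_0$ formed at $X$, and Algorithm 1 never leaves it.*

*(b) If $r\le(\kappa-1)(s-2)$, no exchange (2) from $X$ into $\mathcal B_r$ decreases $f$, even if $Z$ may range over all of $\mathcal R(X)$.*

Algorithm 1 lets the incoming atom depend on the outgoing term. With the FW atom instead, there is no threshold at all.

**Theorem 4.4.** *For every $r\ge1$ and $\kappa>1$, there are a strongly convex quadratic $f$ with condition number at most $\kappa$, whose solution has rank one and lies on the boundary, and a nonoptimal $X\in\mathcal B_r$ with the following property. The FW atom $A$ at $X$ is unique, and $f(Y)>f(X)$ for every $Y\in\mathcal B_r\setminus\{X\}$ whose column and row spaces lie in those spanned by $X$ and $A$.*

Thus an FW step of any length from $X$, followed by any rank-drop steps that return to rank $r$, cannot improve on $X$. Garber [2026, Section 2.2] gives an example in which FW and away steps make slow progress. Under a rank cap, the progress can be zero.

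## 5 Complexity Per Iteration

An iteration uses one scalar line search, the gradient at the resulting point, and two leading singular pairs. Each pair belongs to a rank-one modification of the gradient, so a matrix-vector product costs $O(m+n)$ more than in FW. The thin SVD changes by a scaling and two rank-one updates, which take $O((m+n)r^2)$ operations [Brand, 2006]. The iterate occupies $O((m+n)r)$ space throughout.

## 6 Discussion

The constrained and penalized forms of (1) have the same solutions for matching parameters, but they behave differently under a rank cap. For $\kappa>5$, the threshold $(\kappa-1)s$ is smaller than the penalized threshold $(\kappa-1)^2s/4$. The reason is that Lemma 4.1 uses $\|Y\|_{NN}\le\|X^*\|_{NN}$, which a penalty does not enforce. For the same reason the constraint must be active: when $\delta$ is large, the unpenalized examples of [McRae and Zhang, 2026] lie inside the ball.

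Our sharpness claims concern the exchange constants and the rank. We have not optimized the rate in Theorem 4.2(b), and the bound of Allen-Zhu et al. [2017] on the total number of singular vectors is smaller. The analysis assumes exact singular pairs and line searches, and we report no experiments.

## 7 Conclusions

Rank-drop steps give any two matrices a common system of coordinates. The system is exact in the nuclear norm for positive semidefinite matrices, and it loses nothing in the squared Frobenius norm in general. Exchanging these steps solves the nuclear norm constrained problem under any rank cap $r\ge s$ above $(\kappa-1)s$, provided the incoming atom is adapted to the outgoing step.

## A Omitted Proofs

We use two standard results from [Stewart and Sun, 1990].

*Mirsky's inequality:* $\|A-B\|_F^2\ge\sum_j(\sigma_j(A)-\sigma_j(B))^2$.

*CS decomposition:* if $O$ is orthogonal of order $a+b$ with $a\ge b$, there are orthogonal $Q_1,Q_3$ of order $a$ and $Q_2,Q_4$ of order $b$ such that

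$$\mathrm{diag}(Q_1,Q_2)^\top\,O\;\mathrm{diag}(Q_3,Q_4)=\begin{pmatrix}C&0&-S\\0&I_{a-b}&0\\S&0&C\end{pmatrix},$$

where $C=\mathrm{diag}(\cos\phi_i)$, $S=\mathrm{diag}(\sin\phi_i)$ and $\phi_i\in[0,\pi/2]$.

### A.1 Proof of Theorem 3.1

Let $a=\mathrm{rank}(X)$ and $b=\mathrm{rank}(Y)$, and assume by symmetry that $a\ge b$. Write $X-Y=P-N$ with $P,N\succeq0$ and $PN=0$. The form $X$ is positive definite on the range of $P$, so $\mathrm{rank}(P)\le a$. Likewise $\mathrm{rank}(N)\le b$. We can therefore write

$$X=AA^\top,\quad P=FF^\top,\quad Y=BB^\top,\quad N=HH^\top,$$

where $A,F$ have $a$ columns and $B,H$ have $b$ columns.

Since $X+N=P+Y$, there is an orthogonal $O$ with $[A,H]=[F,B]\,O$. Apply the CS decomposition to $O$. Let $x_i,p_i,y_i,q_i$ be the columns of $AQ_3,FQ_1,BQ_2,HQ_4$, respectively. Pad these lists and the angles with zeros to length $r$. Then

$$x_i=p_i\cos\phi_i+y_i\sin\phi_i,\qquad q_i=-p_i\sin\phi_i+y_i\cos\phi_i . \tag{6}$$

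This is a plane rotation, so $x_ix_i^\top+q_iq_i^\top=p_ip_i^\top+y_iy_i^\top$.

The matrices $Z_i=x_ix_i^\top$ and $Z_i'=y_iy_i^\top$ form rank-drop decompositions of $X$ and $Y$, and

$$Z_i-Z_i'=p_ip_i^\top-q_iq_i^\top . \tag{7}$$

Because $PN=0$, we have $p_i\perp q_j$ for all $i,j$. Hence $|Z_i-Z_i'|=p_ip_i^\top+q_iq_i^\top$, and these matrices sum to $P+N=|X-Y|$. ∎

We record three consequences of (6):

$$x_i\cos\phi_i=p_i+q_i\sin\phi_i,\qquad y_i\cos\phi_i=q_i+p_i\sin\phi_i,\qquad x_i-y_i=\frac{\cos\phi_i}{1+\sin\phi_i}(p_i-q_i). \tag{8}$$

Relations (7) and (8) are invariant under interchanging $(x_i,p_i)$ with $(y_i,q_i)$. They are therefore available whichever matrix has the larger rank.

### A.2 Proof of Theorem 3.2

For a thin SVD $X=U\Sigma V^\top$, define the lift

$$\hat X=\frac12\begin{pmatrix}U\\V\end{pmatrix}\Sigma\begin{pmatrix}U\\V\end{pmatrix}^{\!\top}.$$

This is the positive part of the dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It has the same rank as $X$ and has trace $\|X\|_{NN}$.

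For symmetric $M$ of order $m+n$, let $\pi(M)=2M_{12}$, and put $J=\mathrm{diag}(I_m,-I_n)$. Then $\pi(\hat X)=X$. Comparing blocks gives

$$\langle\pi(M),\pi(M')\rangle=\langle M,M'\rangle-\langle M,JM'J\rangle,\qquad\|\pi(M)\|_F^2\le2\|M\|_F^2. \tag{9}$$

A vector in the range of $\hat X$ has the form $x=(Uz;Vz)/\sqrt2$. The matrix $\pi(xx^\top)=Uzz^\top V^\top$ has nuclear norm $\|x\|^2$. Thus $\pi$ maps a decomposition $\hat X=\sum x_ix_i^\top$ to a rank-one decomposition of $X$ whose nuclear norms sum to $\|X\|_{NN}$.

Conversely, in a rank-drop decomposition $\sum\|Z_i\|_{NN}=\sum\langle Z_i,UV^\top\rangle$. Equality must hold termwise, which forces $Z_i=Uz_iz_i^\top V^\top$ with $\sum z_iz_i^\top=\Sigma$. Hence $\hat X=\sum\hat Z_i$. The nonzero $z_i$ form a square invertible matrix, so $z_i^\top\Sigma^{-1}z_i=1$ and $Z_i\in\mathcal R_+(X)$.

Any two vectors $x,x'$ in the range of $\hat X$ satisfy $x^\top Jx'=0$, and the same holds for $\hat Y$. Let $M=S-T$ and $M'=S'-T'$, where $S,S'\succeq0$ have ranges in that of $\hat X$, and $T,T'\succeq0$ have ranges in that of $\hat Y$. Then

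$$\langle M,JM'J\rangle=-\langle S,JT'J\rangle-\langle T,JS'J\rangle\le0.$$

By (9),

$$\langle\pi(M),\pi(M')\rangle\ge\langle M,M'\rangle,\quad\text{and in particular}\quad\|\hat X-\hat Y\|_F\le\|X-Y\|_F. \tag{10}$$

Now apply Section A.1 to $\hat X,\hat Y$, and put $Z_i=\pi(x_ix_i^\top)$ and $Z_i'=\pi(y_iy_i^\top)$. These are rank-drop decompositions. By (10) and (7),

$$\langle Z_i-Z_i',Z_j-Z_j'\rangle\ge(p_i^\top p_j)^2+(q_i^\top q_j)^2\ge0 .$$

Expanding $\|\sum_i(Z_i-Z_i')\|_F^2$ gives the last claim. ∎

### A.3 Proof of Theorem 3.3

Davies [1988] proved that the Lipschitz constant of $A\mapsto|A|$, in the nuclear norm on Hermitian matrices of order $d$, is $\Theta(\log d)$. The same holds for real symmetric matrices, by representing a complex matrix as a real one of twice the order.

The matrix $M-JMJ$ is the dilation of $\pi(M)$, so $\|\pi(M)\|_{NN}\le\|M\|_{NN}$. By Theorem 3.1, the decompositions of Section A.2 satisfy

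$$\sum_i\|Z_i-Z_i'\|_{NN}\le\|\hat X-\hat Y\|_{NN}.$$

The dilations of $X$ and $Y$ act on a common subspace of dimension at most $4r$, and the positive part of $A$ is $(A+|A|)/2$. The right side is therefore $O(\log r)\|X-Y\|_{NN}$.

For the lower bound, let $X,Y$ be symmetric of order $r$. Both diagonal blocks of $\hat X$ equal $|X|/2$. For any rank-drop decompositions,

$$\big\||X|-|Y|\big\|_{NN}\le\|\hat X-\hat Y\|_{NN}\le\sum_i\|\hat Z_i-\hat Z_i'\|_{NN}\le\sqrt2\sum_i\|Z_i-Z_i'\|_{NN}.$$

The last step uses $\mathrm{rank}(\hat Z_i-\hat Z_i')\le2$ and (10). Davies's lower bound finishes the proof. ∎

### A.4 Proofs of Corollaries 3.4 and 3.5

Take the decompositions of Theorem 3.2 and set $X_i^+=X-Z_i+Z_i'$. Each $X_i^+$ has rank at most $r$, since $Z_i=0$ occurs only when $\mathrm{rank}(X)<r$. Also

$$\|X\|_{NN}-\|X_i^+\|_{NN}\ge\|Z_i\|_{NN}-\|Z_i'\|_{NN}.$$

Summing over $i$ gives $\sum_i\Gamma_\lambda(X_i^+)\ge\Gamma_\lambda(Y)$.

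For sharpness, take $X=I_r$, $Y=2I_r$, $G=-LI_r$ and $\lambda=0$. Then $\Gamma_0(Y)=Lr/2$ and

$$\Gamma_0(X-Z+Z')=\tfrac L2\big(r-\|I+Z-Z'\|_F^2\big).$$

For $Z\in\mathcal R_+(X)\cup\{0\}$, all singular values of $I+Z$ are at least one. By Mirsky's inequality, the displayed value is at most $L/2$.

For Corollary 3.5, denote the objective by $h(Z,Z')$. It is positively homogeneous. Applying Theorem 3.1 to a feasible pair gives $h(Z,Z')=\sum_ih(Z_i,Z_i')$, where $Z_i=Uz_iz_i^\top U^\top$. The weights $w_i=z_i^\top\Sigma^{-1}z_i$ sum to at most one.

If $w_i=0$, then $h(Z_i,Z_i')=-\langle G+\beta I,Z_i'\rangle\le0$. Otherwise $Z_i/w_i\in\mathcal R_+(X)$. Hence $h(Z,Z')$ is at most the largest of $h(0,0)$ and the values $h(Z_i/w_i,Z_i'/w_i)$. ∎

### A.5 Proof of Lemma 3.6

Apply Section A.1 to $\hat X,\hat Y$. Put $d=\|\hat X-\hat Y\|_F$, $A=[x_1,\dots,x_r]$, $B=[y_1,\dots,y_r]$ and $E=A-B$.

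Suppose $W$ has columns $\alpha_ip_i+\beta_iq_i$ with $|\alpha_i|,|\beta_i|\le1$. Since $p_i\perp q_j$, the matrix $W^\top W$ is the sum of the Gram matrices of $(\alpha_ip_i)$ and $(\beta_iq_i)$. Therefore

$$\|W^\top W\|_F\le\|P\|_F+\|N\|_F\le\sqrt2\,d.$$

By (8), $E$ has this form. Also by (8),

$$AE^\top=\sum_i\frac{p_i+q_i\sin\phi_i}{1+\sin\phi_i}\,(p_i-q_i)^\top=W_1W_2^\top$$

with $W_1,W_2$ of this form. Since $\|W_1W_2^\top\|_F^2=\langle W_1^\top W_1,W_2^\top W_2\rangle$, both $\|AE^\top\|_F$ and $\|E^\top E\|_F$ are at most $\sqrt2\,d$.

Multiplying $A$ and $B$ on the right by the same orthogonal matrix preserves these bounds, as well as $AA^\top=\hat X$ and $BB^\top=\hat Y$. Choose this matrix so that the columns of $A$ become $x_i=\sqrt{\sigma_i/2}\,(u_i;v_i)$. Let $y_i$ and $e_i=x_i-y_i$ be the new columns of $B$ and $E$.

The $x_i$ are now orthogonal, so $\sum\|x_i\|^2\|e_i\|^2=\|AE^\top\|_F^2$. Moreover $\sum\|e_i\|^4\le\|E^\top E\|_F^2$. From

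$$\|x_ix_i^\top-y_iy_i^\top\|_F\le2\|x_i\|\|e_i\|+\|e_i\|^2$$

and Minkowski's inequality, we obtain $\sum_i\|x_ix_i^\top-y_iy_i^\top\|_F^2\le18d^2$. Set $Z_i'=\pi(y_iy_i^\top)$ and apply (9) and (10). ∎

### A.6 Proof of Lemma 3.7

After the line search, either $\langle G,X\rangle=0$, or $\|X\|_{NN}=\delta$ and $\langle G,X\rangle\le0$. Thus

$$\lambda\ge0,\qquad\lambda\|X\|_{NN}=\lambda\delta. \tag{11}$$

For $Z'=t\,ab^\top$ with unit $a,b$, the variable part of (3) is

$$t\,a^\top(8LZ_i-G)b-\lambda t-4Lt^2.$$

So step 3 finds a maximizer $Z'$. The competitor $Z_i$ shows that $\Phi_i\ge0$. Likewise, the variable part of $\Gamma_0(X-Z_r+\sigma_rab^\top)$ is $\sigma_ra^\top(LZ_r-G)b$, which step 4 maximizes.

Put $D=Z'-Z_i$, $\tau=t-\sigma_i$ and $w=1+\tau/\delta\in[0,2]$. Note that $|\tau|\le\|D\|_F$. If $w=0$, then $X=Z_i$, $\sigma_i=\delta$ and $Z'=0$. This would give $\Phi_i=-4L\delta^2<0$, so $w>0$.

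Both candidates have rank at most $r$. They are feasible by the triangle inequality and the identity $\|X-Z_j\|_{NN}=\|X\|_{NN}-\sigma_j$.

Since $X^{(1)}-X=(D-\tau X/\delta)/w$, we have

$$w\,\Gamma_0(X^{(1)})=-\langle G,D\rangle-\lambda\tau-\tfrac L2\,w\|X^{(1)}-X\|_F^2 .$$

If $w\ge1/2$, then $w\|X^{(1)}-X\|_F^2\le4\|D\|_F^2/w\le8\|D\|_F^2$. If $w<1/2$, then $\|D\|_F\ge\delta/2$, and feasibility gives $w\|X^{(1)}-X\|_F^2\le2\delta^2\le8\|D\|_F^2$. In both cases $w\,\Gamma_0(X^{(1)})\ge\Phi_i$, and $w\le2$ completes the proof. ∎

### A.7 Proof of Lemma 4.1

The claim is trivial if $\sigma_r(Y)=0$. Otherwise, scale $Y$ and $X^*$ together so that $\sigma_r(Y)=1$.

Let $T$ be obtained from $(I-UU^\top)X^*(I-VV^\top)$ by replacing its positive singular values with ones, and let $q\le s$ be its rank. Then $\langle T,X^*\rangle=\nu(Y)$. The row and column spaces of $T$ are orthogonal to those of $Y$.

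Put $h=(r-s)/(2s)\ge0$ and $\beta=1+h$. Then

$$\|Y+\beta T-X^*\|_F^2=\|Y-X^*\|_F^2-2\beta\nu(Y)+q\beta^2 . \tag{12}$$

The matrix $Y+\beta T$ has $r+q$ positive singular values $a_1\ge\dots\ge a_{r+q}\ge1$. Their sum is at most $\|X^*\|_{NN}+q\beta$. There are $q+2sh$ of them beyond the first $s$, so

$$\sum_{j\le s}(\sigma_j(X^*)-a_j)\ge\sum_{j>s}a_j-q\beta\ge(2s-q)h\ge sh .$$

By Mirsky's inequality and Cauchy-Schwarz, the left side of (12) is at least

$$sh^2+q+2sh\ge q\beta^2.$$

Hence $2\beta\nu(Y)\le\|Y-X^*\|_F^2$, where $2\beta=(r+s)/s$. ∎

### A.8 Proof of Theorem 4.2

Put $\rho=s/(r+s)\le1/2$, so that $\rho\kappa=1-\epsilon$. Both parts use the following observation. Suppose that $H=H_0+H_1$, where

$$\|H_0\|_{sp}\le\ell,\quad\langle H_0,Y\rangle=\ell\delta,\quad Y^\top H_1=0,\quad H_1Y^\top=0,\quad\|H_1\|_{sp}=\gamma. \tag{13}$$

Then duality of the spectral and nuclear norms gives

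$$\langle H,X^*-Y\rangle\le\langle H_1,X^*\rangle\le\gamma\,\nu(Y). \tag{14}$$

**Part (a).** Let $X$ be a local minimizer on $\mathcal B_r$, and let $G=\nabla f(X)$. If $\mathrm{rank}(X)<r$, the segment from $X$ to any atom lies in $\mathcal B_r$. Since $X^*$ is a convex combination of atoms, $\langle G,X-X^*\rangle\le0$. Then (5) gives $X=X^*$.

Now let $X=U\Sigma V^\top$ have rank $r$. On the manifold of rank-$r$ matrices, the nuclear norm is smooth with gradient $UV^\top\ne0$. The multiplier rule gives

$$-G=\ell UV^\top+N,\qquad U^\top N=0,\quad NV=0,\quad\ell\ge0,\quad\ell\|X\|_{NN}=\ell\delta .$$

Put $\gamma=(\|N\|_{sp}-\ell)_+$. Then $H=-G$ satisfies (13) at $X$, with $H_1$ the nonnegative multiple of $N$ of spectral norm $\gamma$.

If $\gamma>0$, take a leading singular pair $(a,b)$ of $N$. Replace the term $\sigma_ru_rv_r^\top$ of $X$ by

$$\sigma_r(u_r\cos\phi+a\sin\phi)(v_r\cos\phi+b\sin\phi)^\top .$$

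The singular values are unchanged. By (4), the change in $f$ is at most $\sigma_r(L\sigma_r-\gamma)\sin^2\phi$. Local minimality therefore forces $\gamma\le L\sigma_r$, which also holds if $\gamma=0$.

Now (5), (14) and Lemma 4.1 give $\mu\|X-X^*\|_F^2\le\rho L\|X-X^*\|_F^2$. Since $\rho L<\mu$, we conclude that $X=X^*$.

**Part (b).** Fix an iteration and let $X$ be the point after the line search. Put

$$\Phi=\sum_{i=1}^r\Phi_i,\quad\Psi=\Gamma_0(X^{(2)})\ge0,\quad\Theta=\Phi+\Psi,\quad K=576L,\quad\eta=\sqrt{\Theta/K}.$$

By (4) and Lemma 3.7, the objective does not increase, and its conditional expected decrease is at least

$$\max\{\Phi/(2r),\Psi\}\ge\Theta/(3r). \tag{15}$$

It remains to bound $\Theta$ from below.

*Step 1: a nearby point with the structure (13).* Let $X-G/K=\sum_jt_ja_jb_j^\top$ be an SVD, with $t_j=0$ for $j>\min\{m,n\}$. By Mirsky's inequality, a nearest point of $\mathcal B_r$ to this matrix is

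$$Y=\sum_{j\le r}(t_j-\theta)_+a_jb_j^\top$$

for some $\theta\ge0$ with $\theta\|Y\|_{NN}=\theta\delta$. This point is used only in the analysis. Put $e=\|X-Y\|_F$.

Since $X$ is a competitor in this projection, $\langle G,X-Y\rangle\ge Ke^2/2$. Insert the matrices of Lemma 3.6 into (3), sum over $i$, and use (11). This gives

$$\Phi\ge\langle G,X-Y\rangle-Ke^2/4\ge\tfrac12\langle G,X-Y\rangle .$$

Consequently,

$$e\le2\eta,\qquad\langle G,X-Y\rangle\le2K\eta^2. \tag{16}$$

The matrix $H=K(X-Y)-G$ satisfies (13) at $Y$ with

$$H_0=K\sum_j\min\{t_j,\theta\}\,a_jb_j^\top,\qquad H_1=K\sum_{j>r}(t_j-\theta)_+a_jb_j^\top .$$

Here $\ell=K\theta$ and $\gamma=K(t_{r+1}-\theta)_+\le K\sigma_r(Y)$.

*Step 2: the second candidate improves the bound on $\gamma$.* We claim that

$$\gamma\le L\sigma_r(Y)+11K\eta. \tag{17}$$

Write $Z_r=\sigma uv^\top$. Since $|\sigma-\sigma_r(Y)|\le e$, we have $\gamma\le K(\sigma+e)$. Thus (17) holds if $\sigma\le\eta$ or $\gamma=0$.

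Otherwise, let $A=a_{r+1}b_{r+1}^\top$. We have $\langle H,A\rangle=\ell+\gamma$ and $\langle H_0,Z_r\rangle\le\ell\sigma$. From $\sigma u=Xv$ and $Y^\top H_1=0$, we get $\langle H_1,Z_r\rangle=v^\top(X-Y)^\top H_1v\le\gamma e$. This inner product is also at most $\gamma\sigma$, so

$$\langle H_1,Z_r\rangle\le K(\sigma+e)\min\{\sigma,e\}\le2K\sigma e .$$

Similarly, $a_{r+1}^\top Y=0$ gives $|\langle A,Z_r\rangle|\le|a_{r+1}^\top(X-Y)v|\le e$. Therefore $\|\sigma A-Z_r\|_F^2\le2\sigma^2+2\sigma e$.

Finally, $\|H+G\|_F=Ke$ and $\|\sigma A-Z_r\|_F\le2\sigma$. By Lemma 3.7,

$$\begin{aligned}\Psi&\ge\Gamma_0(X-Z_r+\sigma A)\\&\ge\langle H,\sigma A-Z_r\rangle-2K\sigma e-L\sigma^2-L\sigma e\\&\ge\sigma(\gamma-4Ke-L\sigma-Le).\end{aligned}$$

Using $\sigma\le\sigma_r(Y)+e$ and $\Psi/\sigma\le K\eta$, we obtain $\gamma\le L\sigma_r(Y)+5Ke+K\eta$. With (16), this proves (17).

*Step 3: comparison with the solution.* Put $g=\langle G,X-X^*\rangle$, $d=\|X-X^*\|_F$ and $d'=\|Y-X^*\|_F\le d+2\eta$. The matrix defining $\nu(Y)$ has rank at most $s$ and is a compression of $X^*-Y$. Hence $\nu(Y)\le\sqrt s\,d'$.

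By (14), (16), (17) and Lemma 4.1,

$$\begin{aligned}g&\le\langle G,X-Y\rangle+\langle H,X^*-Y\rangle+Ked'\\&\le2K\eta^2+\rho Ld'^2+13\sqrt s\,K\eta d'\\&\le\rho Ld^2+14\sqrt s\,K\eta d+29\sqrt s\,K\eta^2 .\end{aligned}$$

By (5), $d^2\le g/\mu$. It follows that

$$\epsilon g\le14\sqrt{sK\Theta g/\mu}+29\sqrt s\,\Theta .$$

One of the two terms is at least $\epsilon g/2$. In either case, $\Theta\ge\epsilon^2\mu g/(784sK)$.

Convexity gives $g\ge f(X)-f^*$, and the line search gives $f(X)\le f(X_k)$. Together with (15), this proves (b) with $c_0=(3\cdot784\cdot576)^{-1}$. ∎

### A.9 Proof of Theorem 4.3

Take $m=n=r+s$, $\delta=\mu=1$ and $L=\kappa$. Let

$$X=\mathrm{diag}(I_r/r,\,0),\quad X^*=\mathrm{diag}(0,\,I_s/s),\quad\Delta=X-X^*,\quad\omega=\|\Delta\|_F^2=\tfrac1r+\tfrac1s\le\tfrac2s,$$

and define

$$f(Y)=\frac\kappa2\|Y-X^*\|_F^2-\frac{\kappa-1}{2\omega}\langle\Delta,Y-X^*\rangle^2-4\kappa\,\mathrm{tr}(Y).$$

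The Hessian has eigenvalues $1$ and $\kappa$. Since $\nabla f(X^*)=-4\kappa I$, the matrix $X^*$ solves (1). At $X$ the gradient is $\Delta-4\kappa I$.

For $Y\in\mathcal B_r$, let $a$ and $b$ be the traces of its two diagonal blocks. Put $\tau=1-a-b\in[0,2]$ and $D=Y-X$. Then $\langle\Delta,D\rangle=-\omega z$, where $z=b+\tau/(r\omega)$. Since $r\omega\ge1$ and $|b|\le1$, we have $|z|\le|b|+\tau$ and $z^2\le b^2+4\tau$. Hence

$$-\Gamma_0(Y)=\tfrac\kappa2\|D\|_F^2-\omega z+4\kappa\tau\ge\tfrac\kappa2\|D\|_F^2-\omega|b|+(4\kappa-2)\tau, \tag{18}$$

$$f(Y)-f(X)=-\Gamma_0(Y)-\tfrac{\kappa-1}2\omega z^2\ge\tfrac\kappa2\|D\|_F^2-\omega|b|-\tfrac{\kappa-1}2\omega b^2. \tag{19}$$

Since $\mathrm{rank}(Y)\le r$,

$$\|D\|_F^2=\sum_{j\le r}\Big(\sigma_j(Y)-\frac1r\Big)^2+\frac2r\big(\|Y\|_{NN}-a\big),\qquad\|Y\|_{NN}-a\ge|b|. \tag{20}$$

(a) By (20), $|b|\le r\|D\|_F^2/2$. By assumption, $r\omega=1+r/s<\kappa$. So (18) gives $-\Gamma_0(Y)\ge\frac12(\kappa-r\omega)\|D\|_F^2$, which is positive for $Y\ne X$. Inequality (19) gives the same lower bound for $f(Y)-f(X)$, up to $O(\|D\|_F^4)$. Thus $X$ is a strict local minimizer.

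Since $\langle\nabla f(X),X\rangle<0$, the line search of Algorithm 1 returns $X$. Both candidates have $\Gamma_0\ge0$, so they equal $X$.

(b) After an exchange, the lower diagonal block of $Y$ has rank at most one. Hence $|b|\le\sigma_1(Y)$. With $x=r|b|$, (20) gives $r^2\|D\|_F^2\ge(x-1)_+^2+2x$.

The hypothesis gives $s>2$ and $\kappa-r\omega\ge2(\kappa-1)/s$. By (19),

$$\begin{aligned}r^2\big(f(Y)-f(X)\big)&\ge\frac\kappa2(x-1)_+^2+(\kappa-r\omega)x-\frac{\kappa-1}{s}x^2\\&\ge\frac{\kappa-1}s\big[(x-1)_+^2+2x-x^2\big]\ge0 .\end{aligned}$$

This proves (b). ∎

### A.10 Proof of Theorem 4.4

Take $\delta=1$ and $m=n=r+2$, with standard basis $e_0,\dots,e_{r+1}$. Let $\theta>0$ be small and put $\sigma=\theta^{3/2}$. Define

$$x=e_1\cos\theta+e_0\sin\theta,\quad y=e_0\cos\theta-e_1\sin\theta,\quad S=e_0e_1^\top+e_1e_0^\top,\quad A=e_{r+1}e_{r+1}^\top .$$

We prescribe two points and their gradients:

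$$X^*=xx^\top,\qquad G^*=yy^\top-I,$$

$$X=(1-(r-1)\sigma)\,e_1e_1^\top+\sigma\sum_{j=2}^re_je_j^\top,\qquad G=e_0e_0^\top-I-2\theta S-\tfrac\sigma2A .$$

For fixed $r$ and $\theta\to0$, both $X-X^*$ and $G-G^*$ equal $-\theta S+O(\sigma)$. So $R=(G-G^*)-(X-X^*)$ satisfies $\|R\|_F/\|X-X^*\|_F\to0$.

Let $\mathcal E$ be this ratio times a reflection of matrix space, chosen so that $\mathcal E(X-X^*)=R$. The operator $\mathcal E$ is self-adjoint. Set

$$f(Y)=\langle G^*,Y\rangle+\tfrac12\|Y-X^*\|_F^2+\tfrac12\langle Y-X^*,\mathcal E(Y-X^*)\rangle .$$

For small $\theta$, the Hessian has least eigenvalue $\mu>1/2$ and condition number at most $\kappa$. The gradients at $X$ and $X^*$ are $G$ and $G^*$. Since $\|G^*\|_{sp}=1=-\langle G^*,X^*\rangle$, the unique solution of (1) is $X^*$.

The block of $G$ on $e_0,e_1$ has spectral norm at most $1+4\theta^2<1+\sigma/2$. The rest of $-G$ is diagonal, with entries $1,\dots,1,1+\sigma/2$. Hence $A$ is the unique FW atom at $X$.

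Let $Y\in\mathcal B_r$ vanish in the row and column indexed by $0$. Then

$$\langle G,Y-X\rangle=1-\mathrm{tr}(Y)-\tfrac\sigma2\langle A,Y\rangle\ge-\tfrac\sigma2\langle A,Y\rangle .$$

Since $\sigma_{r+1}(X+\sigma A)=\sigma$, Mirsky's inequality gives $\|Y-X-\sigma A\|_F^2\ge\sigma^2$. Expanding, we obtain $2\sigma\langle A,Y\rangle\le\|Y-X\|_F^2$. Strong convexity now yields

$$f(Y)-f(X)\ge\Big(\frac\mu2-\frac14\Big)\|Y-X\|_F^2,$$

which is positive for $Y\ne X$. ∎
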